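\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\usepackage[capitalise]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand\AHAT{\mathsf{AHAT}}
\newcommand\mAHAT{\mathsf{mAHAT}}
\newcommand\CASC{\mathsf{CASC}}
\newcommand\ATIME{\mathsf{ATIME}}
\newcommand\DTIME{\mathsf{DTIME}}
\newcommand\DSPACE{\mathsf{DSPACE}}
\newcommand\TC{\mathsf{TC}}
\newcommand\poly{\mathrm{poly}}
\newcommand\relu{\mathsf{ReLU}}
\newcommand\tO{\widetilde{O}}

\title{The Limit of Looping:\\ Causally Masked Transformers Capture Alternating Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
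\maketitle

\begin{abstract}
Looping is meant to give a transformer more serial computation without more tokens. How much can it give? We determine the power of causally masked, log-precision, averaging-hard-attention transformers that have $N$ tokens, padding included, and may loop as long as they like. They recognize every language in alternating time $O(N\log N)$, and only languages in alternating time $O(N\log^2 N)$. Hence, for each fixed $k\geq 1$, transformers with $\tO(n^k)$ padding and unbounded looping recognize exactly $\ATIME(\tO(n^k))$. Both bounds also hold with no padding. The upper bound improves quadratically on the one obtained by counting memory. It shows that even exponentially many loops perform only $\tO(N)$ inherently serial steps. Our main tool is a search procedure that locates an error in a claimed $T$-loop run with $O(\log T+N\log N)$ questions, where bisection needs about $N\log T$. It follows that, under unbounded looping, padding forms a strict hierarchy. We also show that blank tokens are then exactly as powerful as generated ones. Finally, adding one unmasked head changes the class to exactly $\DSPACE(N\log N)$. The padding needed to simulate that head under a causal mask therefore has the same exponent as the optimal simulation of space by alternating time.
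\end{abstract}

\section{Introduction}

A transformer can be given more computation at inference time in three ways: by generating a chain of thought (CoT), by reading blank \emph{padding} tokens \citep{pfau}, or by \emph{looping} a block of layers \citep{dehghani,geiping}. \citet{padding} showed that polynomial padding and $O(\log^d n)$ loops yield exactly uniform $\TC^d$. Their result suggests a division of labor in which tokens supply the width of a computation and loops supply its depth. If that division held in general, a model with a modest context could carry out very long serial computations just by looping more.

The known exact characterizations cannot test this, because they let the padding be an arbitrary polynomial \citep{padding,svete}. \citet{padding} asked what looped transformers recognize with $O(n^k)$ padding for a \emph{fixed} $k$. At fixed budgets there are constructions for particular problems, such as context-free recognition \citep{jerad}, and lower bounds for decoders with very few layers \citep{cpw}. There are also simulations of general computation, which show a curious pattern. Without a mask, a looped transformer can run a program for any number of steps on a fixed set of tokens \citep{giannou}. With a causal mask, the simulations spend a token per step. \citet{saunshi} append one dummy token for each CoT step. The tradeoff of \citet{zhoulu} between loops and generated tokens ends at $\Theta(t)$ tokens for $t$ steps. The mask-removal lemma of \citet{padding} uses padding proportional to the number of layers.

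We explain this pattern by answering the fixed-$k$ question in the limit of unbounded looping. On inputs of length $n$, causally masked transformers with $N$ tokens in total recognize a class between
\[
\ATIME(N\log n)\qquad\text{and}\qquad \ATIME(N\log^2 n)
\]
(\cref{thm:main}). Alternating time is the standard measure of parallel time, and corresponds to uniform circuit depth \citep{cks,ruzzo}. So under a causal mask, \emph{the number of tokens limits depth as well as width}. Allowing polylogarithmic slack in the padding turns the two bounds into an equality. The theorem covers unpadded transformers too, and it gives an unconditional padding hierarchy that no amount of looping can collapse.

The upper bound is the main contribution. A run on $N$ tokens can last $T=2^{\Theta(N\log n)}$ loops. One can parallelize it by bisecting time as in Savitch's theorem, or by handling one token at a time with a prefix computation \citep{savitch,ladner}. Both methods pay for the \emph{product} of $N$ and $\log T$, which is quadratic in $N$. We pay essentially for their \emph{sum}. The same argument applies at every loop count with only polynomial overhead in work: $T$ loops can be simulated by uniform circuits of size $\poly(n,T)$ and depth $O(N\log^2 n)$ (\cref{thm:circuits}).

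\begin{table}[t]
\centering
\begin{tabular}{lllll}
\toprule
Attention & Tokens & Loops & Languages recognized & \\
\midrule
causal & $\poly(n)$ & $O(\log^d n)$ & uniform $\TC^d$ & \citet{padding}\\
causal & $\tO(n^k)$ & unbounded & $\ATIME(\tO(n^k))$ & \cref{thm:main}\\
one unmasked head & $O(n^k)$ & unbounded & $\DSPACE(n^k\log n)$ & \cref{thm:space}\\
\bottomrule
\end{tabular}
\caption{Exact characterizations of looped log-precision transformers. Here $k\geq1$ is fixed.}
\label{tab:summary}
\end{table}

The mask is what makes parallel time the relevant measure (\cref{tab:summary}). If a single unmasked head carries $O(1)$ bits per loop from the last token back to the others, the class becomes exactly $\DSPACE(N\log n)$ (\cref{thm:space}). A causal transformer can simulate such a head with $\tO(N^2)$ tokens. It can do so with $\tO(N^\alpha)$ tokens if and only if linear space is contained in alternating time $\tO(n^\alpha)$.

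The closest earlier work concerns one-way cellular automata, whose cells also receive information only from the left. \citet{civ} and \citet{ibarrajiang} showed that these automata recognize all of $\ATIME(n)$, and our lower bound adapts their ideas. We know of no published upper bound for either model that gives subquadratic alternating time.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\log x$ means $\max\{1,\log_2x\}$, and $\tO$ hides polylogarithmic factors.

\subsection{Averaging-Hard-Attention Transformers}

We use the averaging-hard-attention transformers (AHATs) of \citet{padding}. Their width and parameters do not depend on the input length. Each sublayer reads $\mathbf z_i=\mathsf{layer\_norm}(\mathbf M\mathbf h_i)$ for a fixed matrix $\mathbf M$ (masked pre-norm), and adds its output to the residual vector $\mathbf h_i$. A feedforward sublayer outputs $\mathbf U\,\relu(\mathbf W\mathbf z_i)$. An attention head computes queries, keys, and values linearly from the $\mathbf z_j$, and averages the values at the positions of highest score. A \emph{causally masked} head at position $i$ considers only positions $j\leq i$. There is a beginning-of-sequence token $\$$ and no position embedding.

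On $N$ tokens, each scalar has $O(\log N)$ bits. A fixed block of layers is computable in uniform $\TC^0$ \citep{parallelism,chiang}, and hence in logarithmic space. \Cref{app:datatype} states our assumptions on rounding.

\subsection{Padding and Unbounded Looping}

Call a function $\mathbb N\to\mathbb N$ \emph{admissible} if it is polynomially bounded and computable from $1^n$ in logarithmic space. Given an admissible padding function $w$ and an input $x$ of length $n$, a transformer reads $\$x\square^{w(n)}$. This string has $N=1+n+w(n)$ tokens. The letter $f$ always denotes an admissible function with $f(n)\geq n$.

\begin{definition}[Unbounded looping]
A looped transformer consists of three blocks of layers $\langle A,B,C\rangle$. It applies $A$ once and then applies $B$ repeatedly. Before each application of $B$, block $C$ is run on a copy of the residual stream, and a linear head at the last token outputs \emph{accept}, \emph{reject}, or \emph{continue}. The transformer recognizes $L$ if on every input it eventually outputs something other than \emph{continue}, and the first such output is correct.
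\end{definition}

The transformers we construct never change their verdict. They therefore also work when the loop count is fixed in advance, provided it is large enough.

\begin{definition}
$\AHAT^\infty[f]$ is the class of languages recognized by causally masked looped AHATs with $N=O(f(n))$ tokens. The class $\mAHAT^\infty[f]$ also allows unmasked heads. Extending the notation $\AHAT^d_k$ of \citet{padding}, we write $\AHAT^\infty_k$ for the causally masked class with $O(n^k)$ padding.
\end{definition}

\subsection{Alternation}

$\ATIME(t)$ is the class of languages decided by multitape alternating Turing machines in time $O(t)$. We use two standard facts.
\begin{enumerate}
\item[(F1)] Suppose a deterministic machine with a read-only input of length $\ell$ runs in time $t$ and work space $s\geq\log\ell$. An alternating machine that is given $s$ and $t$ can simulate it in time $O(\ell+s\log t)$, by guessing midpoint configurations \citep{savitch,cks}. In particular, $\DSPACE(s)\subseteq\ATIME(s^2)$ for $s\geq n$. Polynomial alternating time equals $\mathsf{PSPACE}$.
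\item[(F2)] If $t_2$ is time-constructible and $n\leq t_1=o(t_2)$, then $\ATIME(t_1)\subsetneq\ATIME(t_2)$. This follows by diagonalization from the linear-time tape reduction of \citet{ppr}.
\end{enumerate}

\subsection{Cascades}

\begin{definition}[Cascade]
A \emph{cascade} with $m$ registers of $b$ bits is a list of maps $F_i:(\{0,1\}^b)^i\to\{0,1\}^b$ for $1\leq i\leq m$. Its run is given by
\[
r_i(0)=0,\qquad r_i(t+1)=F_i\bigl(r_1(t),\dots,r_i(t)\bigr).
\]
In a \emph{time-dependent} cascade, the maps may also depend on $t$.
\end{definition}

Merging consecutive registers of a cascade gives another cascade. A binary counter is a cascade when its least significant bit comes first, since a bit flips exactly when all earlier bits are $1$.

\begin{definition}
A language $L$ is in $\CASC[f]$ if each input $x$ of length $n$ has a cascade with the following properties.
\begin{enumerate}
\item It has $m=O(f(n))$ registers of $b=O(\log n)$ bits, where $m$ and $b$ are admissible functions of $n$.
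\item One logspace machine computes $F_i(r_1,\dots,r_i)$ from $(x,r_1,\dots,r_i)$.
\item The last register eventually changes from $0$ to the correct verdict for $x$, and never changes otherwise.
\end{enumerate}
\end{definition}

The cascade has at most $2^{mb}$ states, so the verdict appears by time $2^{mb}$.

\section{Causally Masked Transformers and Cascades}\label{sec:cascades}

We first show that cascades describe causal looping exactly. One direction is direct.

\begin{lemma}\label{lem:to-cascade}
$\AHAT^\infty[f]\subseteq\CASC[f]$. A transformer on $N$ tokens that halts within $T$ loops gives a cascade with $N+1$ registers whose verdict appears by time $T+2$.
\end{lemma}

\begin{proof}
For $i\leq N$, register $i$ holds a start bit and the residual vector of token $i$. If the start bit is $0$, then $F_i$ sets it to $1$ and writes the output of $A$ at position $i$. Otherwise $F_i$ writes the output of $B$ at position $i$, which by causal masking depends only on registers $1,\dots,i$. Once the start bits are set, register $N+1$ evaluates $C$ and keeps the first verdict it obtains. Each map evaluates a fixed block of layers, so it is computable in logarithmic space.
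\end{proof}

This proof uses nothing specific to hard attention. Our upper bounds thus hold for any causal architecture with $O(\log n)$ bits per token and logspace layers, including softmax transformers.

For the converse we program transformers through a variant of the parallel pointer machine \citep{cookdymond}.

\begin{definition}[Pointer program]
In a \emph{pointer program}, each position $i\in[N]$ has a \emph{record} consisting of a state from a finite set and a constant number $\rho\geq2$ of pointers to positions. Initially the state is determined by the token at $i$, the first pointer is $\max\{i-1,1\}$, and the other pointers are $i$.

In one step, every position simultaneously inspects its own record and the $\rho$ records it points to. The states of these records determine its new state. They also determine, for each of its pointers, which pointer of these records is copied into it. In a program \emph{with feedback}, these choices may also depend on the state of position $N$.

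Some states carry a verdict. The output is the first verdict carried by position $N$.
\end{definition}

By induction, the pointers of position $i$ never exceed $i$.

\begin{lemma}\label{lem:pointer}
Every pointer program is simulated by a causally masked looped AHAT, one step per loop, for any number of steps. A program with feedback requires one additional unmasked head.
\end{lemma}

\begin{proof}[Proof Sketch]
Pointers are stored as layer-norm hashes and followed by hard attention. Rounding errors must not accumulate over exponentially many loops. We therefore erase each record in every loop and rebuild it from position codes that are never modified. The full proof is in \cref{app:proofs}.
\end{proof}

Suppose each position keeps its token in its state and never changes its first two pointers. Position $i$ can then use its other pointers as counters with range $[i]$. It resets a counter to $i$ by copying its own second pointer. It decrements a counter by copying the first pointer of the target. It tests for $1$ by checking whether the target holds $\$$. An increment consists of $i-1$ cyclic decrements, timed by a spare counter.

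Thus position $i$ can act as a two-way multihead automaton on the first $i$ tokens. For $i\geq2$ it can therefore run any given halting computation of space $O(\log i)$, in $\poly(i)$ steps \citep{hartmanis}. During that computation it can read a pointer of an earlier position by copying it into a counter. A position can also run several processes at once, using product states and separate pointers.

Without padding, one obstacle remains: only the last token sees the whole input, and it has just $O(\log n)$ bits. \citet{ibarrajiang} met the same obstacle for cellular automata. We overcome it by having earlier tokens solve \emph{every} input of about the right length.

\begin{lemma}\label{lem:enumerator}
Let $L\in\CASC[n]$. For each power of two $M\geq2$ there is a cascade $E_M$ with $M$ registers of $O(\log M)$ bits, whose maps are computable in logarithmic space given $1^M$. Each state of $E_M$ displays a string $y$ with $|y|<4M$ and a verdict field. During the run, every such $y$ is displayed with a nonzero verdict, and every nonzero verdict is correct for the string displayed with it.
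\end{lemma}

\begin{proof}
On strings shorter than $4M$, the cascades for $L$ have at most $m^*=O(M)$ registers of at most $b^*=O(\log M)$ bits. The cascade $E_M$ begins with a binary counter. Its lowest $m^*b^*+1$ bits form a timer. Its remaining $O(M)$ bits encode $y$, with invalid codes read as the empty string.

After the counter come $m^*$ work registers. They are reset to $0$ when the timer is all ones, and otherwise follow the maps of the cascade for $y$. When the timer reads $t$, they therefore hold the state of that cascade at time $t$. Since the timer reaches $2^{m^*b^*}$, each $y$ is displayed with its verdict.

Grouping the counter bits gives $O(M)$ registers of $O(\log M)$ bits. Merging a constant number at a time and adding dummy registers gives exactly $M$.
\end{proof}

\begin{lemma}\label{lem:from-cascade}
Every $L\in\CASC[n]$ is recognized by a pointer program without padding or feedback.
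\end{lemma}

\begin{proof}
For each power of two $M\geq2$, we assign three roles. Each position computes its roles from its own index.
\begin{itemize}
\item Position $M$ is a \emph{clock}. Its state contains a bit that alternates between \emph{write} and \emph{read} phases, beginning with \emph{write}.
\item Each position $i\in[M,2M)$ is a \emph{worker} for register $i-M+1$ of $E_M$. It publishes the register as a constant number of base-$M$ digits, each stored in a pointer with value in $[M]$. In the first write phase it publishes $0$. In each read phase it privately computes the next value of its register from the published values at positions $M,\dots,i$. It publishes that value in the following write phase.
\item Each position $i\in[2M,4M)$ is a \emph{watcher}. In each read phase it compares the string displayed by $E_M$ with the tokens at positions $2,\dots,i$. If they are equal and the displayed verdict is nonzero, it adopts that verdict permanently. Its other roles continue.
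\end{itemize}
Workers and watchers locate the clock during the first write phase, and keep a pointer to it.

Everything a worker or watcher does in one phase is a computation in space $O(\log M)$. There is thus a constant $\alpha$ such that it takes at most $M^\alpha$ steps, including the delay in noticing the phase. Using $O(1)$ counters, the clock makes every phase last at least $M^{\alpha+1}$ steps. It needs no information from later positions to do so.

Published values therefore change only in write phases and are read only in read phases. By induction, in read phase $t=0,1,\dots$ they form the state of $E_M$ at time $t$.

If $N\geq4$, then position $N$ is a watcher for some $M$, all workers for $M$ are present, and the input has length $N-1<4M$. By \cref{lem:enumerator}, position $N$ eventually adopts the correct verdict. The finitely many inputs with $N\leq3$ are handled by a table.
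\end{proof}

\begin{proposition}\label{prop:equal}
$\AHAT^\infty[f]=\CASC[f]$. For $f(n)=n$, no padding is needed.
\end{proposition}

\begin{proof}
One inclusion is \cref{lem:to-cascade}. For $f(n)=n$, the other follows from \cref{lem:from-cascade,lem:pointer}. For general $f$ and $L\in\CASC[f]$, the language $L'=\{x\square^{f(|x|)}:x\in L\}$ is in $\CASC[n]$, because its format can be checked in logarithmic space. An unpadded transformer for $L'$ recognizes $L$ with $f(n)$ padding.
\end{proof}

\section{Looped Causally Masked Transformers Capture Alternating Time}\label{sec:main}

We begin with the lower bound. As in the simulation by one-way arrays \citep{civ}, the cascade evaluates a game tree while its leaves stream past.

\begin{lemma}\label{lem:lower}
$\ATIME(f\log n)\subseteq\CASC[f]$.
\end{lemma}

\begin{proof}
Let an alternating machine with binary branching decide $L$ in time $O(f\log n)$. We first express membership as
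\[
x\in L\iff \mathsf Q_sz_s\cdots\mathsf Q_1z_1\;P(x,z),
\]
where there are $s=O(f\log n)$ quantified bits and $P$ is a logspace predicate. For each step of the machine, in order, we quantify one existential and one universal bit. The machine uses the bit that matches the type of its current state. Innermost, we existentially quantify the list of transitions taken. The predicate $P$ checks that this list is an accepting computation that follows the chosen bits. To check a symbol read, it counts head moves and finds the most recent write to that cell, or its initial content. This takes logarithmic space.

The cascade consists of a binary counter $z_1,\dots,z_s$, then bits $y_1,\dots,y_s$, then the verdict. Define the following functions of its current state:
\[
V_0=P(x,z),\qquad V_i=\begin{cases}y_i\vee V_{i-1}&\text{if }\mathsf Q_i=\exists,\\ y_i\wedge V_{i-1}&\text{if }\mathsf Q_i=\forall.\end{cases}
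\]
Bit $y_i$ is set to $V_{i-1}$ when $z_1=\dots=z_{i-1}=1$ and $z_i=0$, and is otherwise unchanged. This rule reads only $z$ and $y_1,\dots,y_i$.

We claim that whenever $z_1=\dots=z_i=1$, the value $V_i$ equals $\mathsf Q_iz_i\cdots\mathsf Q_1z_1P$ at the current $z_{i+1},\dots,z_s$. By induction on $i$, $V_{i-1}$ is the value of the branch $z_i=1$. Bit $y_i$ was last written when the counter differed only in having $z_i=0$, so it is the value of the other branch. This proves the claim.

The verdict register records $V_s$ when $z$ is all ones. Merging the bits in groups of $\lceil\log n\rceil$ leaves $O(f)$ registers.
\end{proof}

For the upper bound, suppose two players disagree about the final value of the last register. As in refereed games \citep{feigekilian}, we ask them about earlier values until they disagree about a single update whose arguments they both accept. Picture the registers as rows and time as running from left to right.

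Bisecting one row takes $\log T$ questions. The disagreement may then move to a lower row, where the bisection starts over. To limit this waste, we occasionally check the lower rows at the left end of the current interval. A row at distance $g$ below the current one is checked about once every $g$ rounds. A large setback in time is then possible only if the disagreement drops by many rows, and rows are never regained. The geometric schedule is reminiscent of meeting points in interactive coding \citep{schulman}.

\begin{lemma}[Search]\label{lem:search}
Let $m,h\geq1$. An adversary labels each queried point $(i,t)\in[m]\times[0,2^h]$ as \emph{agreed} or \emph{disputed}, not necessarily consistently. Times may be dyadic rationals. Initially all points $(i,0)$ are agreed, and a given integer point $(m,d_0)$ is disputed.

There is a deterministic algorithm that makes $O(h+m\log m)$ queries and outputs $j,a,d$ with $a\leq d\leq a+1$ such that
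\begin{itemize}
\item $(j,d)$ is the most recently disputed point, and
\item for every $i\leq j$, $(i,a)$ is the most recently agreed point in row $i$.
\end{itemize}
It uses $O(h+m)$ bits of memory and $\poly(h,m)$ time.
\end{lemma}

\begin{proof}
For a binary string $u$, define
\[
a(u)=2^h\sum_{\ell=1}^{|u|}u[\ell]\,2^{-\ell},\qquad I(u)=\bigl[a(u),\,a(u)+2^{h-|u|}\bigr].
\]
The algorithm maintains a top row $j$, a time $d$, and strings $u_1,\dots,u_j$, subject to three invariants:
\begin{enumerate}
\item[(i)] each $u_i$ with $i<j$ is a prefix of $u_{i+1}$;
\item[(ii)] for each $i\leq j$, the most recently agreed point in row $i$ is $(i,a(u_i))$;
\item[(iii)] the most recently disputed point is $(j,d)$, and $d\in I(u_j)$.
\end{enumerate}
Initially $j=m$, $d=d_0$, and all strings are empty. There are two operations.

\medskip\noindent\underline{Bisect.} Let $\mu=a(u_j1)$ be the midpoint of $I(u_j)$. If $d<\mu$, append $0$ to $u_j$. Otherwise query $(j,\mu)$. If it is agreed, append $1$ to $u_j$. If it is disputed, set $d\gets\mu$ and append $0$ to $u_j$. Each case preserves the invariants.

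\medskip\noindent\underline{Sweep $g$ rows.} Let $j'$ be the top row when the sweep begins. For $i=j'-1$ down to $\max\{1,j'-g\}$, query $(i,a(u_j))$, where $j$ is the current top row. If the point is agreed, set $u_i\gets u_j$. If it is disputed, set $d\gets a(u_j)$ and then $j\gets i$. In the second case (iii) holds because $u_i$ is a prefix of the old $u_j$. The other invariants are immediate.

\medskip
Call a row $i\leq j$ \emph{aligned} if $u_i=u_j$. After a sweep processes row $i$, all rows from $i$ to the current top are aligned. So at the end of a sweep, every processed row that is still at most $j$ is aligned.

\medskip\noindent\underline{Schedule.} Let $\beta=\lceil h/m\rceil$, and let $S$ be the least power of two that is at least $2m$. Let $2^{\nu(s)}$ be the largest power of two dividing $s$. In round $s=1,\dots,S$, the algorithm bisects $\beta$ times and then sweeps $2^{\nu(s)+1}$ rows. The number of queries is at most
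\[
\beta S+\sum_{s=1}^S2^{\nu(s)+1}=\beta S+S\log S+2S=O(h+m\log m).
\]

\noindent\underline{Progress.} Let $j_s$ be the top row after round $s$, with $j_0=m$. The sequence $j_s$ is nonincreasing, and no string ever gets shorter. We claim that after round $s$,
\begin{equation}\label{eq:progress}
|u_i|\geq\beta(s+i-m)\qquad\text{for all }i\leq j_s.
\end{equation}
We use strong induction on $s$. For $s=0$ the right side is at most $0$. Let $s\geq1$ and $i\leq j_s$. If $i=j_{s-1}$, then round $s$ appends $\beta$ bits to $u_i$, which gives \eqref{eq:progress}.

Suppose instead that $i<j_{s-1}$. Let $s'<s$ be the last round after which row $i$ was aligned. It exists because all rows are aligned after round $0$. Put $g=j_{s'}-i\geq1$. Applying \eqref{eq:progress} to row $j_{s'}$ after round $s'$ shows that, from then on,
\[
|u_i|\geq\beta(s'+g+i-m).
\]
It therefore suffices to prove $s\leq s'+g$.

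Assume $s>s'+g$, and choose $e$ with $2^e\leq g<2^{e+1}$. Some round $s''\in(s',s'+2^e]$ is divisible by $2^e$, and $s''<s$. Its sweep has length at least $2^{e+1}>g$, while $1\leq j_{s''-1}-i\leq g$. So this sweep processes row $i$. Since $i\leq j_{s''}$, row $i$ is aligned after round $s''$. This contradicts the choice of $s'$ and proves \eqref{eq:progress}.

\medskip\noindent\underline{Output.} The last sweep has length $2S>m$, so all rows $i\leq j$ end up aligned. By \eqref{eq:progress},
\[
|u_j|\geq\beta(S+1-m)\geq\beta m\geq h,
\]
so $I(u_j)$ has length at most $1$. By (ii) and (iii), the values $j$, $a=a(u_j)$, and $d$ are as required.

\medskip\noindent\underline{Memory.} Only bisections increase the maximum string length, so all strings have length at most $\beta S=O(h+m)$. The time $d$ also takes $O(h+m)$ bits. By (i), all strings are determined by $u_j$ and the nondecreasing sequence $|u_1|,\dots,|u_j|$. Writing the differences of this sequence in unary takes $O(h+m)$ bits. Each operation can be performed on this representation in linear space and polynomial time.
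\end{proof}

The search algorithm defines a game on any time-dependent cascade with $m$ registers. Extend the run to real times by $r_i(t)=r_i(\lfloor t\rfloor)$. A \emph{prover} claims that $r_m(d_0)=v$, for an integer $d_0\leq2^h$. This claim starts out disputed, and the claims $r_i(0)=0$ start out agreed. When the algorithm queries $(i,t)$, the prover states a value for $r_i(t)$. A \emph{refuter} then replies with one bit, agreeing or disputing.

At the end there are agreed values $v_1,\dots,v_j$ at time $a$, and a disputed value $v^*$ for register $j$ at time $d$. Note that $\lfloor d\rfloor-\lfloor a\rfloor\in\{0,1\}$. The prover wins if
\begin{equation}\label{eq:test}
v^*=\begin{cases}v_j&\text{if }\lfloor d\rfloor=\lfloor a\rfloor,\\ F_j(v_1,\dots,v_j)&\text{if }\lfloor d\rfloor=\lfloor a\rfloor+1,\end{cases}
\end{equation}
where $F_j$ is the map applied at time $\lfloor a\rfloor$.

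\begin{lemma}\label{lem:game}
The prover has a winning strategy if and only if $r_m(d_0)=v$.
\end{lemma}

\begin{proof}
If $v_1,\dots,v_j$ are the true values at time $a$, then the right side of \eqref{eq:test} equals $r_j(d)$. So when the initial claim is true, the prover wins by always stating true values. When it is false, the refuter agrees to exactly the true statements. Then $v_1,\dots,v_j$ are true and $v^*\neq r_j(d)$, so \eqref{eq:test} fails.
\end{proof}

\begin{lemma}\label{lem:upper}
$\CASC[f]\subseteq\ATIME(f\log^2n)$.
\end{lemma}

\begin{proof}
The alternating machine first guesses $m$ and $b$, and verifies them on a separate universal branch using (F1). It sets $h=mb$ and plays the game for the claim that $r_m(2^h)$ is \emph{accept}.

The game has at most $q=O(h+m\log m)=O(f\log n)$ queries. The machine writes a transcript of $q$ exchanges, each consisting of $b$ existential bits and one universal bit. It need not compute the queries at this stage, because each query is determined by the preceding replies. Writing the transcript takes time $O(qb)=O(f\log^2n)$.

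It remains to decide who won. A deterministic referee, with $x$ and the transcript as read-only input, replays the search algorithm and ignores any surplus exchanges. It stores the latest agreed value in each row and the latest disputed value, and finally evaluates \eqref{eq:test}. It runs in time $\poly(n)$ and space $O(h+m+mb+\log n)=O(f\log n)$. By (F1), it can be simulated in alternating time $O(f\log^2n)$. Correctness follows from \cref{lem:game}.
\end{proof}

Combining \cref{prop:equal,lem:lower,lem:upper} gives our main result.

\begin{theorem}\label{thm:main}
For every admissible $f(n)\geq n$,
\[
\ATIME(f\log n)\;\subseteq\;\AHAT^\infty[f]\;\subseteq\;\ATIME(f\log^2n).
\]
For $f(n)=n$, the first inclusion needs no padding. In particular, for each fixed $k\geq1$, causally masked transformers with $\tO(n^k)$ padding and unbounded looping recognize exactly $\ATIME(\tO(n^k))$.
\end{theorem}

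Because the two bounds are so close, a small increase in padding achieves something that no increase in looping can.

\begin{corollary}[Padding hierarchy]
For every $k\geq1$, $\AHAT^\infty[n^k]\subsetneq\AHAT^\infty[n^k\log^2n]$. Moreover,
\[
\AHAT^\infty_0=\AHAT^\infty_1\subsetneq\AHAT^\infty_2\subsetneq\AHAT^\infty_3\subsetneq\cdots,
\]
and the union of these classes is $\mathsf{PSPACE}$.
\end{corollary}

\begin{proof}
By \cref{thm:main} and (F2),
\[
\AHAT^\infty[n^k]\subseteq\ATIME(n^k\log^2n)\subsetneq\ATIME(n^k\log^3n)\subseteq\AHAT^\infty[n^k\log^2n].
\]
The equality of the first two levels is \cref{prop:equal}. The union is polynomial alternating time.
\end{proof}

We can also compare padding with CoT at the same token budget. A looped transformer \emph{generates} a token by running on the current string until block $C$ outputs a token in place of \emph{continue}. That token is appended, and the process repeats until a verdict token is generated.

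\begin{corollary}[Blank tokens match generated tokens]\label{cor:cot}
Causally masked transformers with unbounded looping and $O(f(n))$ generated tokens recognize exactly $\AHAT^\infty[f]$. In particular, they recognize only languages in $\ATIME(f\log^2n)$.
\end{corollary}

The proof, in \cref{app:proofs}, uses a cascade that tries every possible CoT.

The upper bound also applies outside transformers. A one-way cellular automaton on $n$ cells, together with a bit recording acceptance, is a cascade with $m=n+1$ and $b=O(1)$. In the proof of \cref{lem:upper}, the transcript then has $O(n\log n)$ bits and the referee uses space $O(n)$. The languages of these automata are therefore in $\ATIME(n\log n)$.

\section{Tokens Bound Circuit Depth at Every Loop Count}

\Cref{lem:upper} spends exponential work even on a transformer that halts quickly. By playing the game on a few tokens at a time, we can keep the work polynomial in that of the transformer.

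\begin{theorem}\label{thm:circuits}
Let a causally masked looped transformer on $N$ tokens halt within $T=2^{\ell(n)}$ loops, where $\ell$ is admissible. Then its language has circuits of size $\poly(n,T)$, fan-in $\poly(n)$, and depth $O(N\log n)$, constructible in space $O(\log n+\log T)$. With fan-in two, the depth is $O(N\log^2n)$.
\end{theorem}

\begin{proof}
Take the cascade of \cref{lem:to-cascade}, with $m=N+1$ and $b=\Theta(\log n)$. Put $h=\max\{b,\min\{\ell+2,mb\}\}$. The verdict appears by time $2^h$, and $2^h\leq\poly(n,T)$. Split the registers into consecutive groups of at most $g=\lfloor h/b\rfloor$, all but the last of size exactly $g$. Note that $h/(2b)\leq g\leq m$.

We process the groups in order. For each register $i$ in the current group, each integer $t\leq2^h$, and each value $v$, we build a gate for the statement $r_i(t)=v$. Given the runs of the earlier groups, the registers of the current group up to $i$ form a time-dependent cascade with at most $g$ registers. We apply \cref{lem:game} to this cascade.

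A position of the game consists of the move number, the memory of the search algorithm, the latest agreed and disputed values, and any statement awaiting a reply. It takes $O(h+gb)=O(h)$ bits. The moves between positions do not depend on $x$ or on the maps of the cascade. We create an OR gate for each prover position and an AND gate for each refuter position. These gates have fan-in at most $2^b=\poly(n)$. Their depth is $O(h+g\log g)$, which is $O(h)$ because $\log g=O(b)$.

At a final position, test \eqref{eq:test} is a logspace predicate of $x$, of values fixed by the position, and of the earlier groups' registers at the fixed time $\lfloor a\rfloor$. Each bit of those registers is an OR of at most $2^b$ gates already built. By repeated squaring of its configuration graph, the logspace predicate has a uniform circuit of size $\poly(n)$ and depth $O(\log n)$.

Each group thus adds $2^{O(h)}$ gates and depth $O(h)$. The total depth is $\lceil m/g\rceil\cdot O(h)=O(mb)=O(N\log n)$. Gate names have $O(h)$ bits, and the wires are computable in space $O(h)$. Replacing each gate by a binary tree multiplies the depth by $O(\log n)$.
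\end{proof}

Suppose, for example, that polynomially many loops could replace $t$ steps of serial computation using only $t^{1-\epsilon}$ tokens in total, for some polynomial $t$. Then that computation would have uniform polynomial-size circuits of depth $\tO(t^{1-\epsilon})$. Causal looping can save a polynomial factor in tokens only on problems that admit a polynomial parallel speedup.

\section{Transformers with One Unmasked Head Capture Space}

In view of \citet{giannou}, one expects unmasked looping to be limited only by memory. We confirm this for fixed parameters, and show that very little backward communication is needed.

\begin{theorem}\label{thm:space}
For every admissible $f(n)\geq n$, $\mAHAT^\infty[f]=\DSPACE(f\log n)$. One unmasked head, which reads only the finite state of the last token, suffices. For $f(n)=n$, no padding is needed.
\end{theorem}

\begin{proof}
A deterministic machine can store the residual stream in $O(N\log n)$ bits and update it one loop at a time. This gives one inclusion.

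For the other, pad the input so that $N\geq f(n)$. By \cref{lem:pointer}, it suffices to give a pointer program with feedback. Bounded $N$ is handled by a table. Each position $i>N/2$ reserves $c$ \emph{memory pointers}, with values in $[\lceil N/2\rceil]$. For a large enough constant $c$, these hold the work tapes of a given machine with space $O(f\log n)$.

Position $N$ simulates that machine, keeping its head positions in counters. It reads memory by copying pointers. To write at position $i$, it broadcasts commands through its state, as follows.
\begin{enumerate}
\item On the command \emph{start}, every position clears a mark and sets a counter to its own index.
\item Position $N$ then issues \emph{tick} exactly $i-1$ times. On each tick, a position marks itself if its counter is already $1$, and otherwise decrements the counter. Afterwards, $i$ is the only unmarked position whose counter is $1$.
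\item That position alone obeys commands to reset a specified memory pointer to $i$ or to decrement it. These commands can give the pointer any desired value.
\end{enumerate}
Position $N$ can thus carry out every step of the machine, and it adopts the machine's verdict.
\end{proof}

Together, \cref{thm:main,thm:space} identify the cost of the causal mask with a classical quantity.

\begin{corollary}[Cost of masking]\label{cor:mask}
For every admissible $f(n)\geq n$, $\mAHAT^\infty[f]\subseteq\AHAT^\infty[f^2\log n]$. For every rational $\alpha\geq1$,
\[
\mAHAT^\infty[n]\subseteq\AHAT^\infty[\tO(n^\alpha)]\iff\DSPACE(n)\subseteq\ATIME(\tO(n^\alpha)).
\]
\end{corollary}

\begin{proof}
By (F1), $\DSPACE(f\log n)\subseteq\ATIME(f^2\log^2n)$, which gives the first claim. By the two theorems, the left side of the equivalence says that $\DSPACE(n\log n)\subseteq\ATIME(\tO(n^\alpha))$. This implies the right side. The converse follows by padding inputs to length $n\lceil\log n\rceil$.
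\end{proof}

We know of no simulation of space by alternating time with exponent below $2$. If that exponent is optimal, then simulating one unmasked head requires essentially squaring the number of tokens.

The contrast also appears for deterministic time. \citet{williams} proved $\DTIME(t)\subseteq\DSPACE(\sqrt{t\log t})$ for multitape machines. So an unpadded looped transformer with one unmasked head can recognize any language in $\DTIME(n^2\log n)$. If unpadded causal transformers recognized even $\DTIME(n^{1+\epsilon})$, then \cref{thm:main} would place that class in $\ATIME(n\log^2n)$. This would be a polynomial speedup, whereas the classical speedup by alternation saves a logarithmic factor \citep{dymondtompa}.

\section{Conclusion}

We have located the point at which looping saturates. With $N$ tokens and unlimited loops, a causally masked transformer has the power of $\tO(N)$ steps of alternating computation. This holds whether the extra tokens are blank or generated, and also when there are none. Loops can supply an enormous amount of work, but the inherently serial part of that work is paid for in tokens. One backward connection replaces this limit by a limit on memory.

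Two theoretical questions stand out. The first is whether the logarithmic gap in \cref{thm:main} can be closed. The second is whether the classes $\AHAT^d_k$ form a strict hierarchy in $k$ for a fixed finite $d$. On the empirical side, \cref{thm:space} suggests testing looped models in which the last position sends a small signal back to earlier positions between loops.

\section*{Limitations}

\noindent\textbf{Number of Loops.} Our characterization concerns unbounded looping, and the lower-bound constructions use exponentially many loops. The upper bounds apply to every loop count, but we do not characterize $\AHAT^d_k$ for finite $d$. We also make no claim about learnability.

\medskip\noindent\textbf{Transformer Model.} The upper bounds rely on each token holding few bits, and we do not claim them for polynomial precision. \Cref{cor:mask} is an equivalence with a question in complexity theory. It does not unconditionally separate masked from unmasked looping.

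\appendix

\section{Datatype Assumptions}\label{app:datatype}

Scalars have $p=c\lceil\log(N+1)\rceil$ bits, where the constant $c$ may depend on the transformer. As in \citet{padding}, each operation returns its exact result rounded into the datatype. We assume that $0$ and $1$ are representable, so adding zero and multiplying by zero are exact.

We also assume that, for every constant $K$, a large enough $c$ makes the rounding error at most $(N+1)^{-K}$ on numbers of magnitude $O(N)$. The usual fixed-point and floating-point formats satisfy this. Let $\eta$ bound the rounding error that one sublayer of our construction introduces into any score or output. For an attention output, the error is measured after the attended positions are selected. By choosing $c$, we can make $\eta$ smaller than any prescribed inverse polynomial in $N+1$.

We write layer-norm as $\mathbf v\mapsto\mathbf v/\|\mathbf v\|$. A constant scale factor can be absorbed into the next matrix. The mean-centered version reduces to this one if $\mathbf M$ outputs $(\mathbf v,-\mathbf v,\mathbf v,-\mathbf v)$.

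\section{Omitted Proofs}\label{app:proofs}

\begin{proof}[Proof of \cref{lem:pointer}]
We encode states as one-hot vectors. We encode position $j$ by
\[
\phi(j)=(j,1)/\sqrt{j^2+1},
\]
a two-dimensional form of the layer-norm hash of \citet{cot}. The residual stream has a constant coordinate $1$ and the following slots:
\begin{itemize}
\item a one-hot slot for the token;
\item a \emph{hash slot}, holding $\phi(i)$ at position $i$;
\item \emph{record slots} for the state and the pointers;
\item a constant number of \emph{scratch slots}, initially zero.
\end{itemize}
The width is a sufficiently large constant. A sublayer adds exactly zero to each slot that it does not write. Unused sublayers read the constant coordinate and write nothing. All constants in $O(\cdot)$ below depend only on the program. In particular, they do not depend on $N$, $c$, or the number of loops performed.

\medskip\noindent\underline{Reading slots.} Suppose a sublayer needs some slots whose ideal contents are unit vectors. Let $\mathbf M$ select them, along with enough copies of the constant coordinate to make the squared norm a perfect square $\kappa^2$. On ideal inputs layer-norm divides by $\kappa$, and the next matrix undoes this. If the slots are within $O(\sqrt\eta)$ of ideal, the sublayer sees their actual contents and the constant $1$, all multiplied by a common factor $1+O(\sqrt\eta)$.

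\medskip\noindent\underline{Lookups.} The vector $\phi(j)$ has angle $\theta_j=\arctan(1/j)$. For distinct $j,j'\in[N]$, we have $1/(2N^2)\leq|\theta_j-\theta_{j'}|\leq\pi/2$. Since $1-\cos\theta\geq\theta^2/5$ on $[0,\pi/2]$,
\[
\phi(j)^\top\phi(j')\leq1-\frac1{20N^4}.
\]
Consider a causal head at position $i$ whose query is within $O(\sqrt\eta)$ of $\phi(j)$ for some $1\leq j\leq i$, and whose keys are the hash slots. Its scores are within $O(\sqrt\eta)$ of ideal. For a large enough $c$, it therefore attends only to $j$.

For feedback, use an unmasked head with the same keys and the constant query $(1,0)$. Its ideal scores are $\cos\theta_j$. For $j<N$,
\[
\cos\theta_N-\cos\theta_j\geq1-\cos(\theta_j-\theta_N)\geq\frac1{20N^4}.
\]
So this head attends only to position $N$.

\medskip\noindent\underline{Erasing.} Suppose a slot is within $O(\sqrt\eta)$ of a unit vector. A feedforward sublayer normalizes this slot alone and subtracts the result, using $z=\relu(z)-\relu(-z)$. This leaves a vector $\mathbf v$ of norm $O(\sqrt\eta)$. A second sublayer normalizes $(\mathbf v,1)$ and subtracts $\mathbf v/\sqrt{1+\|\mathbf v\|^2}$. What remains has norm at most $\|\mathbf v\|^3+O(\eta)=O(\eta)$.

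\medskip\noindent\underline{Block $A$.} The embedding supplies the initial state. A causal head with all scores zero averages the indicator of $\$$, obtaining $1/i$ in a coordinate reserved for this purpose. Normalizing $(1,1/i)$ gives $\phi(i)$, and normalizing $(1-1/i,1/i)$ gives $\phi(i-1)$. Both vectors have norm at least $1/\sqrt2$ before normalization, so the errors are $O(\eta)$.

We write $\phi(i)$ into the hash slot and into all pointer slots except the first. A lookup with query $\phi(i-1)$, held in another reserved slot, writes the hash of the attended position into the first pointer slot. At $i=1$ this returns $\phi(1)$, as no other position is visible.

\medskip\noindent\underline{Block $B$.} We maintain the following invariant at the start of each loop. The record slots are within $\sqrt\eta$ of the program's current record, and the scratch slots are either zero or have just been erased. In particular, the scratch slots have norm $O(\eta)$. The hash slot is never rewritten, so its error remains $O(\eta)$. One loop has five stages, each writing to its own scratch slots where needed.

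\begin{enumerate}
\item \emph{Fetch.} Use $\rho$ lookups to copy the records at the pointer targets into scratch. With feedback, the unmasked head also copies the state of position $N$.

\item \emph{Transition.} Suppose the program inspects $e$ states. For each $e$-tuple of states, let $g$ be the sum of the $e$ corresponding one-hot coordinates, minus $e-1$. Ideally $g=1$ for the actual tuple and $g\leq0$ for all others. Summing $\relu(g)$ times the appropriate one-hot vector over all tuples gives the new state.

For a pointer coordinate $z\in[-1,1]$, the expression
\[
\relu(z+g-1)-\relu(-z+g-1)
\]
equals $z$ if $g=1$, and $0$ if $g\leq0$. Summing over tuples, with $z$ taken from the pointer that each tuple selects, gives the new pointers. One feedforward sublayer thus writes the new record into scratch, with error $O(\sqrt\eta)$.

\item \emph{Correct directions.} Look up each new pointer, and copy the \emph{hash slot} of its target into scratch. Also apply $z\mapsto\relu(3z-1)-\relu(3z-2)$ to each coordinate of the new state, and write the result into scratch. This map is constant near $0$ and near $1$.

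In both cases, the only surviving effect of the earlier $O(\sqrt\eta)$ errors is the common scale factor from layer-norm. Each result therefore has the form $\lambda\mathbf u+O(\eta)$, where $\mathbf u$ is the ideal unit vector and $\lambda=1+O(\sqrt\eta)$.

\item \emph{Correct lengths.} Erase the record slots. Then normalize each result of stage 3 on its own, obtaining $\mathbf u+O(\eta)$, and add it to its record slot.

\item \emph{Clean up.} Erase the scratch slots.
\end{enumerate}

The record slots now have error $O(\eta)$, which is at most $\sqrt\eta$ for a large enough $c$. The invariant therefore holds for every loop.

\medskip\noindent\underline{Block $C$.} The output head sums the state coordinates over accepting, rejecting, and other states. The correct sum is close to $1$ and the other two are close to $0$, so the argmax is correct.
\end{proof}

\begin{proof}[Proof of \cref{cor:cot}]
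First let $L\in\AHAT^\infty[f]=\CASC[f]$, and take the pointer program from the proof of \cref{prop:equal}. Modify it so that the last position first checks whether the current string is $\$x\square^s$ with $s<f(|x|)$. This takes logarithmic space. If so, it outputs $\square$, and otherwise it waits for the verdict and outputs that. The resulting transformer generates its own padding and then decides $L$.

Conversely, suppose a transformer decides $L$ with at most $G=O(f)$ generated tokens. We build a cascade as in \cref{lem:enumerator}. It begins with a counter that has three fields, from least to most significant: a timer of $O(f\log n)$ bits, an index $s\in[G]$, and a candidate string $y$ of $G$ tokens.

Next come work registers, which are reset whenever the timer wraps around. They run the cascade of \cref{lem:to-cascade} on $\$xy_1\cdots y_{s-1}$ and keep the first token output. The timer period exceeds the number of states of these registers. So if that run ever outputs a token, it does so within one period.

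After the work registers comes a flag, which is cleared whenever $y$ changes. At the end of any other period, the flag is set if the run did not output $y_s$. Finally comes the verdict register. If it is still $0$ at the end of a period, it adopts $y_s$ provided that $y_s$ is a verdict token, the run output $y_s$, and the flag is clear.

A verdict is adopted only when $y_1\cdots y_s$ is the sequence the transformer really generates. The counter eventually reaches a candidate that begins with this sequence, so the correct verdict is adopted. Every register depends only on itself and earlier registers, and after merging there are $O(f)$ registers of $O(\log n)$ bits. Hence $L\in\CASC[f]=\AHAT^\infty[f]$.
\end{proof}

\end{document}
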